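\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\deq}{\overset{d}{=}}
\allowdisplaybreaks

\begin{document}
\title{The Extremal Types Theorem under Two-Way Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper classifies the limit laws of extreme-order quantiles under two-way clustering. Whenever the normalized minima of the sub-panels converge jointly, the smallest observations converge to a Box--Cox transform of a process built from Poisson rows, Poisson columns, and three homogeneous functions. Every such process is attained. The row, column, and idiosyncratic shocks may interact in any way. The limit laws form an infinite-dimensional family that contains the classical extreme value laws, and an extremal index cannot describe their clustering. One sharp restriction holds as soon as the overall minimum converges: on the Box--Cox scale, its cumulative hazard has elasticity between one and two. We extend the classification to extremal quantile regression, and show that the limit law can be estimated from a single panel.
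\end{abstract}

\section{Introduction}

Many economic questions turn on the few worst outcomes in a data set. Examples are the deepest recessions in a panel of countries (Adrian et al., 2022), the largest losses in a panel of assets, and the lowest prices across stores and products. In each case the observations are indexed in two ways, and one shock to a unit or a period can produce many extreme observations at once.

For independent data, the study of such outcomes rests on the extremal types theorem of Fisher and Tippett (1928) and Gnedenko (1943). A normalized minimum can converge only to a generalized extreme value (GEV) law, and the smallest observations then form a Poisson process in the limit. Chernozhukov (2005) builds extreme-order quantile regression on this fact. For mixing time series the GEV laws survive, with clustering entering through the extremal index (Leadbetter, 1983). Mori (1977) and Hsing (1987) describe the possible limiting point processes in that setting.

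The theory of two-way clustering has mostly concerned averages and central quantiles. See Cameron, Gelbach, and Miller (2011), Davezies, D'Haultf{\oe}uille, and Guyonvarch (2021), Menzel (2021), Hounyo and Lin (2026), and Hounyo, Lin, Song, and Wang (2026). Chiang, Kato, and Sasaki (2024) take it into the tails. They obtain Gaussian limits at intermediate orders, where $\tau NT\to\infty$, when the conditional tail densities are of the order of the marginal one. Their work leaves open the extreme order, where $\tau NT$ stays bounded, and the case in which common shocks drive the tail. For related arrays, Silverman and Brown (1978) and Lao and Mayer (2008) give conditions under which the independent limit persists, and Berman (1962) treats exchangeable sequences. We know of no earlier description of all the limits that two-way clustered extremes can have.

This paper gives one. The limit consists of four kinds of points: those where an extreme row meets an extreme column, those due to a row alone, those due to a column alone, and isolated ones. The first three kinds are governed by homogeneous functions. Theorem \ref{thm:main} shows that nothing else can occur and that all of these limits do occur. Theorem \ref{thm:single} gives the same class for a single order statistic, without joint convergence. Theorem \ref{thm:shape} assumes only that the minimum converges, and its one-way version is the classical types theorem.

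Our techniques come from the theory of sparse random graphs. We use the representation of exchangeable random measures in Kallenberg (2005), which underlies the graphex processes of Veitch and Roy (2015) and Borgs, Chayes, Cohn, and Holden (2018). Borgs, Chayes, Cohn, and Veitch (2019) identify these processes as limits of sampled graphs. Scale invariance of limiting extremes goes back to O'Brien, Torfs, and Vervaat (1990). Two further difficulties arise here. A single row can hold infinitely many limit points, so that Kallenberg's theorem does not apply directly. More seriously, scale invariance of a law does not make its representing functions homogeneous. Our solution draws on ideas from the identification of graphexes (Borgs, Chayes, Cohn, and Lov\'asz, 2019), the compactness of graphon automorphism groups (Lov\'asz and Szegedy, 2015), and polar decomposition (Evans and Molchanov, 2018).

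Section 2 treats unconditional quantiles and gives examples. Section 3 turns to quantile regression, and Section 4 concludes. The proofs are in the appendices.

\section{Extremal Quantiles}

\subsection{The Setup and Estimation}

Let
\begin{equation}\label{eq:model}
Y_{it}=f(\alpha_i,\gamma_t,\varepsilon_{it}),\qquad i,t\ge1,
\end{equation}
where $f$ is real-valued and measurable, and $(\alpha_i)$, $(\gamma_t)$, $(\varepsilon_{it})$ are independent i.i.d.\ families. Write $F_Y$ for the marginal distribution function and $\beta(\tau)=\inf\{y:F_Y(y)>\tau\}$. We index the sample by $N=T=n$. Other proportions are covered by the rectangles below.

For a bounded rectangle $R=(p,p']\times(q,q']\subset\R_+^2$, let $Y_{k,n}(R)$ be the $k$th smallest of the $Y_{it}$ with $(i/n,t/n)\in R$. We omit $R$ when it is the unit square. If $\tau n^2$ tends to a number in $(k-1,k)$, then the sample quantile $\widehat\beta(\tau)$ eventually equals $Y_{k,n}$. The extreme-order problem is therefore to find the limits of these order statistics.

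For $\zeta\in\R$ and $x>0$, define the increasing Box--Cox transform
\[
h_\zeta(x)=\frac{x^{-\zeta}-1}{-\zeta},\qquad h_0(x)=\log x .
\]
Two laws are of the same \emph{type} if they differ by location and scale. The GEV laws for minima are the types of $h_\zeta(\Theta)$ with $\Theta$ exponential.

\subsection{Asymptotic Theory for the Extremal Quantiles}

\begin{assumption}\label{a:conv}
There are $a_n>0$ and $b_n$ such that $(Y_{1,n}(R)-b_n)/a_n$ converges in distribution, jointly over any finite set of rectangles $R$ in the unit square. The limit for the unit square is nondegenerate.
\end{assumption}

Assumption \ref{a:conv} asks only that a limit exist. It involves no densities, moments, or tail conditions. For independent data it is equivalent to the usual domain-of-attraction condition on $F_Y$.

We now describe the limits. Let $g(a,b,u,v,e)$, $g_1(a,b,u)$, and $g_2(a,b,v)$ be measurable $[0,\infty]$-valued functions of $a,b>0$ and $u,v,e\in[0,1]$. Each is required to be homogeneous of degree one in $(a,b)$. Let $c\ge0$. Take unit-rate Poisson processes on $(0,\infty)^2$,
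\[
\{(P_i,A_i)\}_i,\qquad \{(Q_t,B_t)\}_t,\qquad \{(Q_{ij},B_{ij})\}_j\ \text{ for each }i,\qquad \{(P_{tj},A_{tj})\}_j\ \text{ for each }t,
\]
and uniform variables $U_i,V_t,\eta_{it}$, all independent. Form the following points $(p,q,x)$, each with a \emph{position} $(p,q)$ and a \emph{level} $x$:
\begin{align*}
\text{intersection points:}\quad&\big(P_i,\ Q_t,\ g(A_i,B_t,U_i,V_t,\eta_{it})\big);\\
\text{row points:}\quad&\big(P_i,\ Q_{ij},\ g_1(A_i,B_{ij},U_i)\big);\\
\text{column points:}\quad&\big(P_{tj},\ Q_t,\ g_2(A_{tj},B_t,V_t)\big);\\
\text{isolated points:}\quad&\text{an independent Poisson process with intensity }dp\,dq\,d(cx^2).
\end{align*}
Discard the points of infinite level, and set
\[
\Theta_k(R)=\inf\{x:\ \text{at least $k$ points have position in $R$ and level at most $x$}\}.
\]

\begin{definition}
This collection of points is a \emph{two-way stable process} if $0<\Theta_1<\infty$ almost surely.
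\end{definition}

By homogeneity, its law is invariant under $(p,q,x)\mapsto(\lambda p,\lambda q,x/\lambda)$ for each $\lambda>0$. Hence $\Theta_k(\lambda R)\deq\Theta_k(R)/\lambda$, jointly in $k$ and $R$, and every $\Theta_k(R)$ is positive and finite.

\begin{theorem}\label{thm:main}
(i) Suppose that Assumption \ref{a:conv} holds. After a fixed change of location and scale in the normalization, there are $\zeta\in\R$ and a two-way stable process such that
\begin{equation}\label{eq:limit}
\frac{Y_{k,n}(R)-b_n}{a_n}\ \dto\ h_\zeta\big(\Theta_k(R)\big),
\end{equation}
jointly over any finite set of integers $k\ge1$ and rectangles $R\subset\R_+^2$.

(ii) Conversely, for every $\zeta\in\R$ and every two-way stable process, there is an array \eqref{eq:model}, with $f$ not depending on $n$, for which \eqref{eq:limit} holds with $a_n=n^\zeta$ and $b_n=h_\zeta(1/n)$.
\end{theorem}

Appendix \ref{app:main} contains the proof, and we outline it here. Along a subsequence, the extremes converge to a process driven by Poisson samples of row types and column types, drawn from abstract spaces. The law of this process is scale invariant, but the spaces carry no scaling of their own. We show that the distance between two types can be read off the process. Each change of scale therefore induces a similarity of the type spaces. These similarities are not unique, but they form a locally compact group, from which we select a one-parameter subgroup. The variables $A_i$ and $B_t$ are the radial coordinates along its orbits.

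One might hope to find further limit laws by asking for less than joint convergence. Call a normalization \emph{regular} if $a_m/a_n$ and $(b_m-b_n)/a_n$ have finite limits, the first positive, whenever $m/n$ converges in $(0,\infty)$. All the normalizations of the classical theory are regular.

\begin{theorem}\label{thm:single}
Fix $k\ge1$. The nondegenerate limit laws of $(Y_{k,n}-b_n)/a_n$, over all arrays \eqref{eq:model} and all regular normalizations, are exactly the types of $h_\zeta(\Theta_k)$, where $\zeta\in\R$ and $\Theta_k$ comes from a two-way stable process.
\end{theorem}

This family is infinite-dimensional. Write $H(x)=-\log P(\Theta_1>x)$. Row points alone, with $g_1=\max\{a,b/s(u)\}$ for an arbitrary positive function $s$, give $H(x)=x\int_0^1(1-e^{-xs(u)})\,du$. The family is nevertheless tightly constrained, and the constraint needs neither Assumption \ref{a:conv} nor regularity.

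\begin{theorem}\label{thm:shape}
If $(Y_{1,n}-b_n)/a_n$ has a nondegenerate limit law, then that law is of the type of $h_\zeta(\Theta)$ for some $\zeta$ and some $\Theta\in(0,\infty)$ whose cumulative hazard $H(x)=-\log P(\Theta>x)$ is positive and finite and satisfies
\begin{equation}\label{eq:shape}
\lambda H(x)\le H(\lambda x)\le\lambda^2H(x)\qquad\text{for all }x>0,\ \lambda\ge1 .
\end{equation}
\end{theorem}

In particular, every limit law of the minimum is continuous. Among two-way stable processes, $g_1=a$ attains the lower bound, which corresponds to an effective sample size of $n$. Isolated points attain the upper bound, which corresponds to $n^2$. Under $K$-way clustering the same proof gives \eqref{eq:shape} with $\lambda^K$ on the right. For $K=1$ this forces $\Theta$ to be exponential, which is the Fisher--Tippett--Gnedenko theorem. The lower bound is the increasing failure rate average property of Birnbaum, Esary, and Marshall (1966).

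\begin{proposition}\label{prop:index}
For a two-way stable process, $H(x)$ is proportional to $x^2$ if and only if, almost surely, no two points share a row position or a column position.
\end{proposition}

To interpret this, suppose that Assumption \ref{a:conv} holds with the normalization appropriate to $n^2$ independent draws from $F_Y$. On the level scale, the minimum of those draws has limiting survival function $e^{-c_0x^2}$. An extremal index $\theta$ would turn it into $e^{-\theta c_0x^2}$. By Proposition \ref{prop:index}, that form is correct only when the limiting extremes do not cluster at all. The time series correction thus has no two-way counterpart.

\subsection{Estimation of the Limit Law}

No finite set of parameters determines the critical values. They can still be estimated, by the self-normalized subsampling of Bertail, Haefke, Politis, and White (2004) and Chernozhukov and Fern\'andez-Val (2011). Let $\Delta_n$ be the absolute difference between $Y_{1,n}((0,\frac12]^2)$ and $Y_{1,n}((\frac12,1]^2)$, and define
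\[
J_n=\frac{Y_{k,n}-\beta(\tau_n)}{\Delta_n},
\]
with $J_n=0$ if $\Delta_n=0$. Compute $J_m$ on each of the $\lfloor n/m\rfloor$ disjoint diagonal $m\times m$ blocks, replacing $\beta(\tau_m)$ by the full-sample quantile $\widehat\beta(\tau_m)$.

\begin{proposition}\label{prop:sub}
Suppose that Assumption \ref{a:conv} holds. Suppose also that, for $s$ near one, $(\beta(s\tau_n)-b_n)/a_n$ converges to a finite function of $s$ that is continuous at one. If $m\to\infty$, $m/n\to0$, and $n\tau_m\to\infty$, then $J_n$ has a limit law, and the empirical distribution of the block statistics converges weakly to it in probability.
\end{proposition}

When that law is continuous, inverting $J_n$ at the empirical quantiles gives an asymptotically exact confidence interval for $\beta(\tau_n)$. The second condition says that the target lies on the scale of the sample extremes. It holds with $\tau_n\propto n^{-2}$ in the first example below, and with $\tau_n\propto n^{-1}$ in the second.

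\subsection{Examples}

In each example, the components that we do not mention are absent.

\paragraph{One marginal law, three limits.} Let the shocks be uniform on $[0,1]$. The arrays $\max(\alpha_i,\gamma_t)$, $\max(\alpha_i,\varepsilon_{it})$, and $\sqrt{\varepsilon_{it}}$ all have $F_Y(y)=y^2$. A direct calculation shows that $P(nY_{1,n}>x)$ tends to
\[
1-(1-e^{-x})^2,\qquad \exp\{-x(1-e^{-x})\},\qquad\text{and}\qquad e^{-x^2},
\]
respectively. These are the cases $g=\max(a,b)$, $g_1=\max(a,b)$, and $c=1$. Only the last is a GEV law.

\paragraph{Additive effects with heavy tails.} Let $Y_{it}=\alpha_i+\gamma_t$, where $P(\alpha_i\le-y)\sim P(\gamma_t\le-y)\sim y^{-1/\xi}$ and $\xi>0$. The minimum over a rectangle is the sum of two independent minima. This gives $\zeta=\xi$ and $g=(a^{-\xi}+b^{-\xi})^{-1/\xi}$. Row $i$ has infinitely many points below the level $A_i$, so infinite clusters occur even in the simplest random effects model.

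\paragraph{Interactive Gaussian effects.} The second simulation design of Chiang, Kato, and Sasaki (2024) is $Y_{it}=\sigma\alpha_i\gamma_t+\sigma_\varepsilon\varepsilon_{it}$, with standard normal shocks. Let $P(|\alpha_i|>u_n)=1/n$, $a_n=2\sigma$, and $b_n=-\sigma u_n^2$. The extreme row effects satisfy $|\alpha_i|=u_n-(\log A_i+o(1))/u_n$, and similarly for columns. Hence \eqref{eq:limit} holds with $\zeta=0$ and with intersection points at the levels
\[
\sqrt{A_iB_t}\,\exp\{\sigma_\varepsilon\varepsilon_{it}/(2\sigma)\},
\]
for the pairs in which $\alpha_i$ and $\gamma_t$ have opposite signs. To see that the other cells are negligible, note that Markov's inequality gives
\[
P(Y_{it}\le a_ny+b_n\mid\alpha_i,\gamma_t)\le C_y\,e^{\alpha_i^2-u_n^2}e^{\gamma_t^2-u_n^2}.
\]
The sum $\sum_{i\le n}e^{\alpha_i^2-u_n^2}$ is tight, and the expected total of its terms with $\alpha_i^2\le u_n^2-L$ tends to $e^{-L/2}$.

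This limit is not a GEV law. Its support is $\R$, so it could only be Gumbel, which would require $H(x)\propto x^p$ with $1\le p\le2$. Proposition \ref{prop:index} excludes $p=2$. Moreover, $E[\Theta_1^{-4}\mid A,B]\le C\sum_iA_i^{-2}\sum_tB_t^{-2}$, where the sums run over positions in $(0,1]$ and are independent $\frac12$-stable variables. Thus $E\Theta_1^{-p}<\infty$ for $p<2$, which excludes the remaining values.

\section{Extension to Quantile Regressions}

Now let $(Y_{it},X_{it})$ be generated as in \eqref{eq:model}. The regressor $X_{it}$ has first coordinate one, mean $\mu_X$, and values in a compact set $\mathbf X\subset\R^d$. Let $\widehat\beta(\tau)$ minimize $\sum_{i,t\le n}\rho_\tau(Y_{it}-X_{it}'\beta)$, where $\rho_\tau(u)=\tau u+(-u)_+$. Following Chernozhukov (2005), fix a reference coefficient $\beta_r$ and put $Y^r_{it}=Y_{it}-X_{it}'\beta_r$.

\begin{assumption}\label{a:reg}
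For some $a_n>0$ and $b_n$, the minimum of $(Y^r_{it}-b_n)/a_n$ over $i,t\le n$ has a nondegenerate limit law, with upper endpoint $y^*\le\infty$. The point processes
\[
\big\{\big(i/n,\ t/n,\ (Y^r_{it}-b_n)/a_n,\ X_{it}\big):i,t\le n\big\}
\]
converge in distribution, in the vague topology, on $[0,1]^2\times[-\infty,y^*)\times\mathbf X$.
\end{assumption}

Again the form of the limit is left unspecified. Unlike Assumption \ref{a:conv}, however, Assumption \ref{a:reg} rules out infinite clusters.

A \emph{marked} two-way stable process attaches conditionally independent marks in $\mathbf X$ to the points. For an intersection, row, or column point, the law of the mark depends on the arguments of $g$, $g_1$, or $g_2$, and is homogeneous of degree zero in $(a,b)$. The isolated points have i.i.d.\ marks.

\begin{theorem}\label{thm:reg}
Suppose that Assumption \ref{a:reg} holds. After a fixed change of location and scale, the limit process is $\{(p_j,q_j,h_\zeta(x_j),X_j)\}$, where $(p_j,q_j,x_j,X_j)$ are the points over the unit square of a marked two-way stable process. Suppose in addition that $\tau n^2\to k\in(0,\infty)$, and that
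\[
Q(z)=-k\mu_X'z+\sum_j\big(X_j'z-h_\zeta(x_j)\big)_+
\]
almost surely has a unique minimizer $Z$ on $\mathcal Z=\{z:\max_{x\in\mathbf X}x'z<y^*\}$. Then, with $e_1=(1,0,\dots,0)'$,
\[
\frac{\widehat\beta(\tau)-\beta_r-b_ne_1}{a_n}\ \dto\ Z .
\]
\end{theorem}

The proof is in Appendix \ref{app:reg}. With isolated points only, $Q$ is a Poisson objective of the kind found by Chernozhukov (2005). The other three components are exactly what two-way clustering adds.

\section{Summary}

Under two-way clustering, the two-way stable processes take the place of the Poisson process of classical extreme value theory. They are the only possible joint limits of extreme-order quantiles, and each of them is attained. Their minima are generally not GEV, but they obey the bounds \eqref{eq:shape}, and their laws can be estimated by subsampling.

Two questions remain. We have not characterized the domains of attraction in terms of $f$. We also do not know whether regularity of the normalization can be dropped from Theorem \ref{thm:single}.

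\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Adrian, T., F. Grinberg, N. Liang, S. Malik, and J. Yu (2022): ``The term structure of growth-at-risk,'' \emph{American Economic Journal: Macroeconomics}, 14.
\item Berman, S. M. (1962): ``Limiting distribution of the maximum term in sequences of dependent random variables,'' \emph{Annals of Mathematical Statistics}, 33.
\item Bertail, P., C. Haefke, D. N. Politis, and H. White (2004): ``Subsampling the distribution of diverging statistics with applications to finance,'' \emph{Journal of Econometrics}, 120.
\item Birnbaum, Z. W., J. D. Esary, and A. W. Marshall (1966): ``A stochastic characterization of wear-out for components and systems,'' \emph{Annals of Mathematical Statistics}, 37.
\item Borgs, C., J. T. Chayes, H. Cohn, and N. Holden (2018): ``Sparse exchangeable graphs and their limits via graphon processes,'' \emph{Journal of Machine Learning Research}, 18.
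\item Borgs, C., J. T. Chayes, H. Cohn, and L. M. Lov\'asz (2019): ``Identifiability for graphexes and the weak kernel metric,'' in \emph{Building Bridges II}, Springer.
\item Borgs, C., J. T. Chayes, H. Cohn, and V. Veitch (2019): ``Sampling perspectives on sparse exchangeable graphs,'' \emph{Annals of Probability}, 47.
\item Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011): ``Robust inference with multiway clustering,'' \emph{Journal of Business \& Economic Statistics}, 29.
\item Chernozhukov, V. (2005): ``Extremal quantile regression,'' \emph{Annals of Statistics}, 33.
\item Chernozhukov, V. and I. Fern\'andez-Val (2011): ``Inference for extremal conditional quantile models, with an application to market and birthweight risks,'' \emph{Review of Economic Studies}, 78.
\item Chiang, H. D., R. Kato, and Y. Sasaki (2024): ``Extremal quantiles under two-way clustering,'' arXiv:2402.19268.
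\item Davezies, L., X. D'Haultf{\oe}uille, and Y. Guyonvarch (2021): ``Empirical process results for exchangeable arrays,'' \emph{Annals of Statistics}, 49.
\item Dovbysh, L. N. and V. N. Sudakov (1982): ``Gram--de Finetti matrices,'' \emph{Zapiski Nauchnykh Seminarov LOMI}, 119.
\item Evans, S. N. and I. Molchanov (2018): ``Polar decomposition of scale-homogeneous measures with application to L\'evy measures of strictly stable laws,'' \emph{Journal of Theoretical Probability}, 31.
\item Finner, H. (1992): ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Annals of Probability}, 20.
\item Fisher, R. A. and L. H. C. Tippett (1928): ``Limiting forms of the frequency distribution of the largest or smallest member of a sample,'' \emph{Proceedings of the Cambridge Philosophical Society}, 24.
\item Gnedenko, B. (1943): ``Sur la distribution limite du terme maximum d'une s\'erie al\'eatoire,'' \emph{Annals of Mathematics}, 44.
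\item Gromov, M. (1999): \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}, Birkh\"auser.
\item Hounyo, U. and J. Lin (2026): ``Two-way clustering robust variance estimator in quantile regression models,'' arXiv:2602.16376.
\item Hounyo, U., J. Lin, X. Song, and H. Wang (2026): ``Uniform inference for two-way clustered data,'' arXiv:2611.16584.
\item Hsing, T. (1987): ``On the characterization of certain point processes,'' \emph{Stochastic Processes and their Applications}, 26.
\item Kallenberg, O. (2005): \emph{Probabilistic Symmetries and Invariance Principles}, Springer.
\item Lao, W. and M. Mayer (2008): ``U-max-statistics,'' \emph{Journal of Multivariate Analysis}, 99.
\item Leadbetter, M. R. (1983): ``Extremes and local dependence in stationary sequences,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 65.
\item Lov\'asz, L. and B. Szegedy (2015): ``The automorphism group of a graphon,'' \emph{Journal of Algebra}, 421.
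\item Menzel, K. (2021): ``Bootstrap with cluster-dependence in two or more dimensions,'' \emph{Econometrica}, 89.
\item Montgomery, D. and L. Zippin (1955): \emph{Topological Transformation Groups}, Interscience.
\item Mori, T. (1977): ``Limit distributions of two-dimensional point processes generated by strong-mixing sequences,'' \emph{Yokohama Mathematical Journal}, 25.
\item O'Brien, G. L., P. J. J. F. Torfs, and W. Vervaat (1990): ``Stationary self-similar extremal processes,'' \emph{Probability Theory and Related Fields}, 87.
\item Silverman, B. and T. Brown (1978): ``Short distances, flat triangles and Poisson limits,'' \emph{Journal of Applied Probability}, 15.
\item Veitch, V. and D. M. Roy (2015): ``The class of random graphs arising from exchangeable random measures,'' arXiv:1512.03099.
\end{list}}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

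We first introduce processes that need not be scale invariant. A \emph{kernel model} consists of $\sigma$-finite standard Borel spaces $(\Omega_1,\nu_1)$ and $(\Omega_2,\nu_2)$, together with measurable functions
\[
W(u,v;x)\in[0,1],\qquad S_1(u;x),\ S_2(v;x)\in[0,\infty],\qquad I(x)\in[0,\infty),
\]
all nondecreasing and right-continuous in $x\ge0$. Its rows $(P_i,u_i)$ and columns $(Q_t,v_t)$ are Poisson processes with intensities $dp\,\nu_1(du)$ and $dq\,\nu_2(dv)$. The points are formed as in Section 2.2, with intersection levels $\inf\{x:W(u_i,v_t;x)\ge\eta_{it}\}$, row levels $\inf\{x:S_1(u_i;x)\ge B_{ij}\}$, and column levels $\inf\{x:S_2(v_t;x)\ge A_{tj}\}$. The isolated points have intensity $dp\,dq\,I(dx)$.

The \emph{ceiling} of a row of type $u$ is $\kappa_1(u)=\inf\{x:S_1(u;x)=\infty\}$, and $\kappa_2$ is defined in the same way. All other positions have infinite ceiling. A row with a finite ceiling is densely filled with points of level at most that ceiling. We call the model \emph{reduced} if the following two conditions hold.
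\begin{enumerate}
\item[(R1)] $W(u,v;\cdot)$ puts no mass on $[\kappa_1(u)\wedge\kappa_2(v),\infty)$.
\item[(R2)] Almost surely, for all $x<x'<\infty$, each bounded rectangle meets finitely many rows and columns with ceiling at most $x'$, and contains finitely many points of level at most $x$ outside them.
\end{enumerate}
The \emph{configuration} $\Pi$ lists the positions and values of the finite ceilings, together with the points that lie strictly below the ceilings of their row and column. It determines the variables $\Theta_k(R)$.

Write $\ell_n(y)=a_ny+b_n$. For a regular normalization, let $\Lambda_s=\lim\ell_m^{-1}\circ\ell_n$ as $m/n\to s$. These increasing affine maps are continuous in $s$ and satisfy $\Lambda_{ss'}=\Lambda_s\Lambda_{s'}$. Hence, for some $\zeta$ and each $y_0$, there is $a\in\R$ with
\begin{equation}\label{eq:orbit}
\Lambda_sy_0=y_0+a\,h_\zeta(s).
\end{equation}

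\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $e^{-\mathcal H}$ be the limiting survival function of $\ell_n^{-1}(Y_{1,n})$. If $m/n\to s\in(0,1]$, then Assumption \ref{a:conv} and Lemma \ref{lem:growth} show that $\ell_n^{-1}(Y_{1,m})$ has a nondegenerate limit. By the convergence of types theorem, $\ell_m^{-1}\circ\ell_n$ converges. Taking inverses covers $s>1$, so the normalization is regular. Lemma \ref{lem:growth} now gives
\begin{equation}\label{eq:sandwich}
s\mathcal H\le\mathcal H\circ\Lambda_s\le s^2\mathcal H,\qquad s\ge1 .
\end{equation}
Choose $y_0$ with $0<\mathcal H(y_0)<\infty$. By \eqref{eq:sandwich}, $a>0$ in \eqref{eq:orbit}, and $\mathcal H(\Lambda_sy_0)$ is positive and finite and increases from $0$ to $\infty$. Change location and scale so that $y_0=0$ and $a=1$. Then $\Lambda_sh_\zeta(x)=h_\zeta(sx)$. Define
\[
Z^n_{it}=h_\zeta^{-1}\big(\ell_n^{-1}(Y_{it})\big)\in[0,\infty],
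\]
where $h_\zeta^{-1}$ is $0$ below the range of $h_\zeta$ and $\infty$ above it.

By exchangeability, adding or removing $O(1)$ rows and columns changes the minimum over a rectangle with probability $o(1)$. Thus $Y_{1,n}(\lambda R)=Y_{1,\lfloor\lambda n\rfloor}(R)$ with probability tending to one. It follows that the minima of $Z^n$ converge jointly over all rectangles in $\R_+^2$. The limits $M(R)$ lie in $(0,\infty)$ and satisfy $\{M(\lambda R)\}_R\deq\{M(R)/\lambda\}_R$.

Since $\mathcal H(h_\zeta(x))<\infty$ for every $x$, Lemma \ref{lem:compact} applies with $k=1$. Every subsequence therefore has a further subsequence along which the order statistics converge to those of a reduced kernel model. The minima of that model have the law of $M$, and they determine its configuration. The limit is thus the same for all subsequences. By Lemma \ref{lem:homog}, it is a two-way stable process. Applying $h_\zeta$ gives \eqref{eq:limit}.

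(ii) Given the process, let $C_{it}=(i-1,i]\times(t-1,t]$ and $Y_{it}=h_\zeta(\Theta_1(C_{it}))$. This array has the form \eqref{eq:model}. Indeed, let $\alpha_i$ list the Poisson rows with position in $(i-1,i]$, let $\gamma_t$ list the columns in $(t-1,t]$, and let $\varepsilon_{it}$ hold the remaining randomness used in $C_{it}$. By scale invariance,
\[
\{(Y_{it}-b_n)/a_n\}_{i,t}=\{h_\zeta(n\Theta_1(C_{it}))\}_{i,t}\deq\{h_\zeta(\Theta_1(C_{it}/n))\}_{i,t}.
\]
Consider the $k$th smallest of the $\Theta_1(C_{it}/n)$ with $(i/n,t/n)\in R$. Distinct points have distinct positions and eventually fall in distinct cells, so its limit superior is at most $\Theta_k(R)$. It is also eventually at least $\Theta_k(R_\epsilon)$, where $R_\epsilon$ is a copy of $(1+\epsilon)R$ that contains a neighborhood of $R$ in $\R_+^2$. Now $\Theta_k(R_\epsilon)\le\Theta_k(R)$, and $\Theta_k(R_\epsilon)\deq\Theta_k(R)/(1+\epsilon)$. Letting $\epsilon\downarrow0$ gives convergence in probability to $\Theta_k(R)$.
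\end{proof}

\subsection{Auxiliary Lemma: Growth of the Cumulative Hazard}

\begin{lemma}\label{lem:growth}
Fix $y$, and let $H_{N,T}=-\log P(Y_{it}>y\text{ for all }i\le N,\ t\le T)$. Then $H_{N,T}/(NT)$ is nonincreasing in $N$ and in $T$, and $H_{n,n}/n$ is nondecreasing in $n$.
\end{lemma}

\begin{proof}
Given $\gamma_1,\dots,\gamma_T$, the rows are i.i.d. Hence $e^{-H_{N,T}}=E[\pi^N]$ for a random $\pi\in[0,1]$, and $E[\pi^N]^{1/N}$ is nondecreasing in $N$. The same argument applies to $T$.

For the last claim we use the inequality of Finner (1992). If events $E_j$ are functions of independent variables, and each variable enters at most $n$ of them, then $P(\bigcap_jE_j)\le\prod_jP(E_j)^{1/n}$. In the $(n+1)\times(n+1)$ array, let $E_j$ be the event that all entries outside row $j$ and column $j$ exceed $y$. This gives $H_{n+1,n+1}\ge\frac{n+1}{n}H_{n,n}$.
\end{proof}

\subsection{Auxiliary Lemma: Subsequential Limits}

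We use Theorem 9.23 of Kallenberg (2005), in the following form. Consider a locally finite random measure on $\R_+^2$ that is separately exchangeable, meaning invariant in law under permutations of equal intervals on either axis. Its law is a mixture of laws of
\begin{align*}
&\sum_{i,t}\varphi(A_i,B_t,\eta_{it})\delta_{P_i,Q_t}+\sum_{i,j}\varphi_1(A_i,B_{ij})\delta_{P_i,Q_{ij}}+\sum_{t,j}\varphi_2(A_{tj},B_t)\delta_{P_{tj},Q_t}+\sum_j\varphi_0(C_j)\delta_{P_j',Q_j'}\\
&\qquad+\sum_i\psi_1(A_i)\,\delta_{P_i}\otimes\mathrm{Leb}+\sum_t\psi_2(B_t)\,\mathrm{Leb}\otimes\delta_{Q_t}+\psi_0\,\mathrm{Leb}^2 .
\end{align*}
Here the functions are measurable and nonnegative, $\psi_0\ge0$ is a constant, and $\{(P_j',Q_j',C_j)\}$ is a further independent unit-rate Poisson process. If the restrictions to disjoint diagonal squares are independent, no mixing is needed. Indeed, the law of large numbers along the diagonal shows that almost all components of the mixture have the same law.

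\begin{lemma}\label{lem:compact}
For each $n$, let $Z^n$ be a $[0,\infty]$-valued array of the form \eqref{eq:model}. Suppose that, for some $k$ and every $x<\infty$,
\[
\liminf_nP\big(\#\{i,t\le n:Z^n_{it}\le x\}<k\big)>0 .
\]
Then, along a subsequence, the order statistics of $Z^n$ over rectangles converge jointly in $[0,\infty]$ to those of a reduced kernel model. In any reduced kernel model, the minima $\Theta_1(R)$ over rational rectangles determine $\Pi$.
\end{lemma}

\begin{proof}
\emph{Step 1: two bounds.} Let $D_n(\alpha;x)=nP(Z^n_{11}\le x\mid\alpha_1=\alpha)$, and define $D_n'(\gamma;x)$ for columns. Fix $x$, and take $\delta>0$ below the limit inferior in the hypothesis. Given all the $\alpha_i$, the number of $t\le n$ with $Z^n_{it}\le x$ is binomial with mean $D_n(\alpha_i;x)$. Apply this to the first row with $D_n>L$, if there is one. For large $L$ and $n$, we obtain $P(D_n\le L)^n\ge\delta/2$. Hence $nP(D_n>L)$ is bounded, and so is $nP(D_n'>L)$.

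Next let $K$ count the cells $i,t\le n$ with $Z^n_{it}\le x$, $D_n(\alpha_i;x)\le L$, and $D_n'(\gamma_t;x)\le L$. Cells that share no index are independent, so $\mathrm{Var}(K)\le(1+2L)EK$. Since $P(K<k)\ge\delta$, Chebyshev's inequality shows that $EK$ is bounded for each $L$.

\emph{Step 2: ceilings.} Pass to a subsequence along which $nP(D_n(\alpha_1;x)>L)$ and its column analog converge in $[0,\infty]$, for all rational $x$ and integer $L$. Choose $L_n\to\infty$ so slowly that
\begin{equation}\label{eq:slow}
\lim_{L\to\infty}\limsup_n\ nP\big(L<D_n(\alpha_1;x)\le L_n\big)=0
\end{equation}
for all rational $x$, and likewise for columns. Put $\kappa_i=\inf\{x:D_n(\alpha_i;x)>L_n\}$, and define $\kappa_t'$ similarly. In any bounded rectangle, the following hold for each rational $x$.
\begin{enumerate}
\item[(a)] The number of rows with $\kappa_i\le x$ is tight, by Step 1. The same holds for columns.
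\item[(b)] The number of cells with $Z^n_{it}\le x<\kappa_i\wedge\kappa_t'$ is tight, by Step 1 and \eqref{eq:slow}.
\item[(c)] With probability tending to one, every row with $\kappa_i<x$ has more than any fixed number of entries at most $x$. The same holds for columns. This follows from (a), the binomial law, and $L_n\to\infty$.
\end{enumerate}

\emph{Step 3: the limit.} Consider the point processes $\{(i/n,\kappa_i)\}$ and $\{(t/n,\kappa_t')\}$ on $\R_+\times[0,\infty)$. Consider also $\{(i/n,t/n,Z^n_{it},\kappa_i,\kappa_t')\}$, restricted to marks in the locally compact set
\[
\{(x,\kappa,\kappa')\in[0,\infty]^3:x<\kappa\wedge\kappa'\}.
\]
By (a) and (b), the three processes converge jointly along a further subsequence. The finitely many rows and columns involved in a compact set are placed uniformly at random. They therefore keep distinct positions in the limit, and avoid any fixed position. The limit is separately exchangeable, has independent restrictions to disjoint diagonal squares, and satisfies (R2). Each of its points lies strictly below its two ceilings.

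The $j$th smallest entry in a rectangle converges to the smaller of two numbers: the $j$th lowest limit point there, and the lowest ceiling that meets the rectangle. Below that ceiling this is vague convergence, and above it we use (c).

To apply Kallenberg's theorem, encode each point as an atom at its position, and each finite ceiling as a multiple of Lebesgue measure on its line. Take the weights to be positive injective Borel functions of the marks. If they are small enough on successive compact sets of marks, the Borel--Cantelli lemma makes the resulting measure locally finite. Decoding its representation gives $W$, $I$, the ceilings, and $S_1,S_2$ below the ceilings. By (R2), $I$ is finite, and $S_1,S_2$ are finite below the ceilings for almost every type. Setting $S_j=\infty$ from the ceiling onward gives the required reduced model.

\emph{Step 4: recovery.} Let $m(p,q)$ be the supremum of $\Theta_1(R)$ over the rational rectangles with $(p,q)$ in their interior. By (R2), $m(p,q)$ is the smallest of the ceiling at $p$, the ceiling at $q$, and the level of the point at $(p,q)$, if any. The ceilings are therefore $\sup_qm(p,q)$ and $\sup_pm(p,q)$. The points of $\Pi$ are located where $m$ is strictly below both.
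\end{proof}

\subsection{Auxiliary Lemma: Homogeneous Coordinates}

\begin{lemma}\label{lem:homog}
Suppose that a reduced kernel model has $0<\Theta_1<\infty$ almost surely, and that $\{\Theta_1(\lambda R)\}_R\deq\{\Theta_1(R)/\lambda\}_R$ for all $\lambda>0$. Then its points have the law of a two-way stable process.
\end{lemma}

\begin{proof}
By the last part of Lemma \ref{lem:compact}, the law of $\Pi$ is invariant when positions are divided by $\lambda$ and levels and ceilings are multiplied by $\lambda$.

\emph{Step 1: metric spaces of types.} Call a point \emph{live at $x$} if its level is at most $x$ and both of its ceilings exceed $x$. By (R2), the unit square contains finitely many points that are live at $x$. Put
\[
W^\circ(u,v;x)=W(u,v;x)\,1\{x<\kappa_1(u)\wedge\kappa_2(v)\},\qquad D(u;x)=S_1(u;x)+\int W^\circ(u,v;x)\,\nu_2(dv).
\]
A row of type $u$ with $\kappa_1(u)>x$ has a Poisson number of live points per unit length, with mean $D(u;x)$. This mean is therefore finite for almost all such $u$. In particular, $W^\circ(u,\cdot\,;x)\in L^1(\nu_2)\cap L^2(\nu_2)$ for almost every $(u,x)$.

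Associate with $u$ the function
\[
\Phi_1(u):\ x\longmapsto\big(x^{-1/2}W^\circ(u,\cdot\,;x),\ e^{-S_1(u;x)/x}\big)\in L^2(\nu_2)\times[0,1].
\]
For two measurable functions $F,F'$ with values in this space, identified when equal almost everywhere, set
\[
d_r(F,F')=\int_0^r1\wedge\|F(x)-F'(x)\|\,dx,\qquad d=\sum_{r=1}^\infty2^{-r}d_r .
\]
The metric $d$ is complete and separable. Let $o$ be the constant function $(0,1)$.

We claim that $\nu_1\{d_r(\Phi_1,o)>\epsilon\}<\infty$ for all $r,\epsilon>0$. The types with $\kappa_1\le r$ have finite measure by (R2). For the other types, the integrand is at most $\sqrt{D/x}+D/x$. Thus $d_r(\Phi_1(u),o)>\epsilon$ forces $\int_0^r(1-e^{-D(u;x)})dx\ge\epsilon'$, for some $\epsilon'>0$ depending only on $r$ and $\epsilon$. If these types had infinite measure, infinitely many such rows would lie in $(0,1]$. Draw $x$ uniformly from $(0,r)$. Given the rows, each of them has a live point in the unit square with probability at least $\epsilon'/r$. By Fatou's lemma, infinitely many do so with positive probability, a contradiction.

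Define $\Phi_2$ in the same way for columns. The functions $S_j$ and the ceilings are determined by $\Phi_j$. Moreover, $W$ is almost everywhere a function of $(\Phi_1(u),\Phi_2(v))$. To see this, take probability measures equivalent to $\nu_1$ and $\nu_2$. For almost every $x$, $W^\circ$ is unchanged by conditioning on $\Phi_1$ in its first argument, and by conditioning on $\Phi_2$ in its second. It is therefore unchanged by both, and (R1) recovers $W$ from $W^\circ$.

Rows with $\Phi_1=o$ have no points, and we delete them. We call the others \emph{active}, and treat columns alike. We may now replace $\nu_j$ by its image under $\Phi_j$. Let $\mathcal U_j$ be the support of this image together with $o$. It is a complete separable metric space, $\nu_j\{o\}=0$, and $\nu_j$ is finite outside each neighborhood of $o$. On $\mathcal U_j$ we read $S_j$ from the second coordinate, taking its right-continuous version.

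\emph{Step 2: symmetries.} Let $\mathsf M(du,dv,dx)=\nu_1(du)\nu_2(dv)W(u,v;dx)$. A \emph{symmetry} is a triple $(\lambda,\sigma_1,\sigma_2)$, where $\lambda>0$ and $\sigma_j$ is a bijection of $\mathcal U_j$ fixing $o$, with three properties.
\begin{enumerate}
\item[(S1)] $d_{\lambda r}(\sigma_ju,\sigma_ju')=\lambda d_r(u,u')$ and $S_j(\sigma_ju;\lambda x)=\lambda S_j(u;x)$, for all $u,u',r,x$.
\item[(S2)] The image of $\nu_j$ under $\sigma_j$ is $\lambda^{-1}\nu_j$.
\item[(S3)] The image of $\mathsf M$ under $(u,v,x)\mapsto(\sigma_1u,\sigma_2v,\lambda x)$ is $\lambda^{-2}\mathsf M$.
\end{enumerate}
The symmetries form a group $\mathcal G$. We show that every $\lambda$ occurs, by an argument in the spirit of the reconstruction theorem of Gromov (1999).

The active rows can be recognized from $\Pi$. They have a finite ceiling or infinitely many points, whereas any other row position carries at most one point. The same is true of columns. Fix $x$. Below the ceiling, $S_1(u_i;x)$ is the limiting number per unit length of live points of row $i$ in columns that are not active. For active rows $i$ and $j$, let $\Gamma_{ij}$ be the limiting number per unit length of active columns in which both rows have a live point. With $w_i=W^\circ(u_i,\cdot\,;x)$, the law of large numbers gives
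\[
\Gamma_{ij}=\langle w_i,w_j\rangle\quad(i\ne j),\qquad \|w_j\|^2\le\Gamma_{jj}=\int w_j\,d\nu_2<\infty .
\]
As in Dovbysh and Sudakov (1982), the missing diagonal can be recovered:
\begin{equation}\label{eq:diag}
\|w_i\|^2=\sup_C\Big\{\frac2{|C|}\sum_{j\in C}\Gamma_{ij}-\frac1{|C|^2}\sum_{j,l\in C}\Gamma_{jl}\Big\},
\end{equation}
where $C$ ranges over finite nonempty sets of active rows other than $i$. Indeed, with $\bar w_C$ the average of $w_j$ over $C$, the expression in braces equals
\[
\|w_i\|^2-\|w_i-\bar w_C\|^2-|C|^{-2}\sum_{j\in C}\big(\Gamma_{jj}-\|w_j\|^2\big).
\]
Almost surely, infinitely many rows have $(w_j,\Gamma_{jj})$ arbitrarily close to $(w_i,\Gamma_{ii})$, which proves \eqref{eq:diag}. By Fubini's theorem, $\Pi$ therefore determines all the distances $d_r(u_i,u_j)$ and $d_r(u_i,o)$.

Fix $\lambda$. By invariance, we can couple two realizations of the model so that the second configuration is the first with positions divided by $\lambda$ and levels multiplied by $\lambda$. This matches their active rows. Let $u_i$ and $u_i'$ be the matched types. All numbers per unit length are multiplied by $\lambda$, so the formulas above show that $u_i\mapsto u_i'$, $o\mapsto o$ satisfies (S1). Together with $o$, each of the two sequences is dense in $\mathcal U_1$. The map thus extends to a bijection $\sigma_1$ that satisfies (S1) and is uniformly continuous in both directions. The columns give $\sigma_2$.

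For (S2) and (S3), write $x_{it}$ for the intersection levels. In each realization, as $L\to\infty$,
\[
\frac1L\sum_{P_i\le L}\delta_{u_i}\to\nu_1,\qquad \frac1L\sum_{Q_t\le L}\delta_{v_t}\to\nu_2,\qquad \frac1{L^2}\sum_{P_i,Q_t\le L}\delta_{(u_i,v_t,x_{it})}\to\mathsf M .
\]
The test functions here are bounded and continuous, and vanish when a type is near $o$. The variances are $O(1/L)$, so by separability the convergence holds almost surely, for all test functions at once, along any constant multiple of the squares. The window $L$ of the first realization corresponds to the window $L/\lambda$ of the second. This gives (S2) and (S3).

The isolated points are those that lie in no active row or column. Their law is thus invariant as well, so $I(x)=cx^2$.

\emph{Step 3: a one-parameter subgroup.} Give $\mathcal G$ the topology of convergence of $\lambda$ and pointwise convergence of $\sigma_1,\sigma_2$. For $L>1$, let $\mathcal G_L$ be the set of symmetries with $1/L\le\lambda\le L$. By (S1), its maps and their inverses are uniformly equicontinuous. Hence $\mathcal G$ is a metrizable topological group that acts continuously on $\mathcal U_1$ and $\mathcal U_2$.

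Each $\mathcal G_L$ is compact. Take $u\in\mathcal U_j\setminus\{o\}$ and a small ball $B$ around $u$. The images of $B$ under $\mathcal G_L$ have uniformly small diameter, and each has mass at least $\nu_j(B)/L>0$. They all lie outside one neighborhood of $o$, where $\nu_j$ is finite. Only finitely many of them can be disjoint, so the set of images of $u$ is totally bounded. By the Arzel\`a--Ascoli theorem, every sequence in $\mathcal G_L$ has a subsequence along which $\lambda$, the maps, and their inverses converge. The limit maps are bijections. They satisfy (S1) by continuity, and (S2) and (S3) by dominated convergence.

Thus $\mathcal G$ is locally compact, and $(\lambda,\sigma_1,\sigma_2)\mapsto\lambda$ is a proper continuous homomorphism onto $(0,\infty)$. In particular, it is a quotient map. Every one-parameter subgroup of a quotient of a locally compact group by a closed normal subgroup lifts to a continuous one-parameter subgroup of the group (Montgomery and Zippin, 1955, Section 4.15). We obtain symmetries $(\lambda,\sigma_1^\lambda,\sigma_2^\lambda)$, continuous in $\lambda$, with $\sigma_j^\lambda\sigma_j^{\lambda'}=\sigma_j^{\lambda\lambda'}$.

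\emph{Step 4: polar coordinates.} If $\nu_j=0$, the corresponding kinds of points are absent. Otherwise, drop the index $j$, choose a bounded, strictly positive, $\nu$-integrable function $\varphi$, and put
\[
\Psi(u)=\int_1^\infty\varphi(\sigma^au)\,\frac{da}a .
\]
By (S2), $\int\Psi\,d\nu=\int\varphi\,d\nu<\infty$. So $\Psi$ is finite on an invariant set of full measure. On that set, $r\mapsto\Psi(\sigma^ru)$ is continuous and strictly decreases to zero. Each orbit therefore contains exactly one point $w$ at which $\Psi$ equals the orbit constant $\theta=\frac12\min\{1,\sup_r\Psi(\sigma^ru)\}$, and each $u$ is uniquely of the form $\sigma^rw$.

By (S2), $\nu\{r\le\lambda,\ w\in C\}=\lambda\,\nu\{r\le1,\ w\in C\}$. Hence $\nu=dr\otimes m_0$ in these coordinates. The measure $m_0$ is $\sigma$-finite, because $\{r\le1,\ \theta>\epsilon\}\subset\{\Psi>\epsilon\}$. Write $m_0(dw)=\pi(w)m(dw)$, with $m$ a probability measure and $0<\pi<\infty$. Then $\nu$ is the image of $da\otimes m$ under $(a,w)\mapsto\sigma^a\sigma^{1/\pi(w)}w$.

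We can therefore generate the row types as $\sigma_1^{A_i}\omega_1(U_i)$ and the column types as $\sigma_2^{B_t}\omega_2(V_t)$, for measurable maps $\omega_j:[0,1]\to\mathcal U_j$. Define
\begin{align*}
g(a,b,u,v,e)&=\inf\{x:W(\sigma_1^a\omega_1(u),\sigma_2^b\omega_2(v);x)\ge e\},\\
g_1(a,b,u)&=\inf\{x:S_1(\sigma_1^a\omega_1(u);x)\ge b\},\\
g_2(a,b,v)&=\inf\{x:S_2(\sigma_2^b\omega_2(v);x)\ge a\}.
\end{align*}
By (S1), $g_1$ and $g_2$ are homogeneous. By (S2) and (S3), for each $\lambda$ we have $g(\lambda a,\lambda b,\cdot)=\lambda g(a,b,\cdot)$ almost everywhere. Fubini's theorem then shows that $g(a,as,\cdot)/a$ is almost everywhere equal to a function that does not depend on $a$. So $g$ has a homogeneous version, which completes the proof.
\end{proof}

\section{Proofs of the Remaining Results of Section 2}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Theorem \ref{thm:main}(ii) attains each of the stated types with a regular normalization. They are nondegenerate. Indeed, $P(\Theta_k>x)\ge P(\Theta_1>x)>0$ for all $x$, because Lemma \ref{lem:growth}, applied to the array of Theorem \ref{thm:main}(ii), gives $H(nx)\le n^2H(x)$.

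Conversely, let $G$ be a nondegenerate limit under a regular normalization. Choose a continuity point $y_0$ with $0<G(y_0)<1$. Set $Z^n_{it}=1$ if $Y_{it}\le\ell_n(y_0)$, and $Z^n_{it}=\infty$ otherwise. Lemma \ref{lem:compact} gives a kernel model in which all levels equal one, such that, along a subsequence,
\[
P\big(Y_{k,\lfloor sn\rfloor}\le\ell_n(y_0)\big)\to\phi(s):=P\big((0,s]^2\text{ contains at least $k$ points}\big)\qquad\text{for all }s>0.
\]
Here $\phi(1)=G(y_0)\in(0,1)$. Disjoint diagonal squares are independent. Therefore $\phi(s)\to1$ as $s\to\infty$, and the probability that $(0,s]^2$ contains any point tends to zero as $s\downarrow0$. On the other hand,
\[
G(\Lambda_sy_0-)\le\phi(s)\le G(\Lambda_sy_0).
\]
It follows that $a>0$ in \eqref{eq:orbit}. It also follows that $G$ is the law of $y_0+ah_\zeta(\Theta)$, where $\Theta$ is the infimum of the $s$ for which $(0,s]^2$ contains $k$ points.

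It remains to express $\Theta$ through a two-way stable process. Write $\nu_j=\pi_jm_j$, with $m_j$ a probability measure and $0<\pi_j<\infty$, and generate types $u\sim m_1$ and $v\sim m_2$ from the uniform marks. Put $c=I(1)$ and
\begin{gather*}
g=\max\Big\{\frac a{\pi_1(u)},\frac b{\pi_2(v)}\Big\}\ \text{ if }e\le W(u,v;1),\qquad g=\infty\ \text{ otherwise},\\
g_1=\max\Big\{\frac a{\pi_1(u)},\frac b{S_1(u;1)}\Big\},\qquad g_2=\max\Big\{\frac a{S_2(v;1)},\frac b{\pi_2(v)}\Big\}.
\end{gather*}
These functions are homogeneous. Over the rows with $P_i\le1$, the pairs $(A_i/\pi_1(u_i),u_i)$ form a Poisson process with intensity $dp\,\nu_1(du)$, and similarly for columns. Thus the number of new points over the unit square with level at most $s$ has the law of the number of old points in $(0,s]^2$. Hence $0<\Theta_1<\infty$ and $\Theta_k\deq\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
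Let $e^{-\mathcal H}$ be the limiting survival function, and fix $s>1$. By Lemma \ref{lem:growth}, the variables $\ell_n^{-1}(Y_{1,\lfloor sn\rfloor})$ are tight, and their subsequential limits are nondegenerate. Convergence of types along a subsequence gives an increasing affine map $\Lambda_s$ that satisfies \eqref{eq:sandwich}. These maps need not form a group.

The set $J=\{0<\mathcal H<\infty\}$ is a nonempty interval. By \eqref{eq:sandwich}, each $\Lambda_s$ maps $J$ onto itself and moves every point of $J$ to the right. So either $J=\R$ and each $\Lambda_s$ is a translation, or $J$ is an open half-line and each $\Lambda_s$ is a dilation about its endpoint. In the first case let $w=y$. In the second, let $w$ be the logarithm of the distance to the endpoint, with the sign that makes it increasing in $y$. Then $\Lambda_s$ is a shift of $w$ by some $c_s>0$, and $\psi=\log\mathcal H$ satisfies
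\[
\log s\le\psi(w+c_s)-\psi(w)\le2\log s\qquad\text{for all }w\in\R.
\]
Iterating and comparing with $s=2$ shows that $c_s/\log s$ is bounded away from zero and infinity. Let $c_*$ be a limit point as $s\downarrow0$. Since $\psi$ is monotone, iterating again gives
\[
v/c_*\le\psi(w+v)-\psi(w)\le2v/c_*\qquad\text{for all }v>0.
\]
With $x=e^{w/c_*}$, this is \eqref{eq:shape}, and $y$ is an increasing affine function of $h_\zeta(x)$ for some $\zeta$. Finally, $\psi$ runs from $-\infty$ to $\infty$, so the limit law is concentrated on $J$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
A Poisson row or column that has one point almost surely has infinitely many. If no two points share a row or column position, only isolated points remain, and $H(x)=cx^2$.

Conversely, let $H(x)=c'x^2$. By scale invariance, $P(\Theta_1(R)>x)=\exp(-c'x^2|R|)$ for every square $R$, where $|R|$ is the area. By Lemma \ref{lem:growth} and Theorem \ref{thm:main}(ii), the ratio $-\log P(\Theta_1(R)>x)/|R|$ is nonincreasing in each side length. The formula thus holds for every rectangle. Divide the unit square into $m^2$ equal cells. By the formula and exchangeability, the events $\{\Theta_1\le x\}$ for two cells in a common strip are independent. Both occur with probability at most $(c'x^2/m^2)^2$, and there are at most $m^3$ such pairs. Letting $m\to\infty$ shows that no two points of level at most $x$ over the unit square share a row or column position. Scale invariance extends this to $\R_+^2$.
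\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sub}]
By Theorem \ref{thm:main}, the numerator and denominator of $J_n$, divided by $a_n$, converge jointly. The limit of $\Delta_n/a_n$ is the distance between two independent variables, which are continuous by Theorem \ref{thm:shape}. It is therefore positive, and $J_n$ converges.

An average over the panel of indicators with mean $p$ has variance at most $2p/n$. Since $n\tau_m\to\infty$, Chebyshev's inequality gives $\beta(s\tau_m)\le\widehat\beta(\tau_m)\le\beta(s'\tau_m)$ with probability tending to one, whenever $s<1<s'$. Hence $\widehat\beta(\tau_m)-\beta(\tau_m)=o_p(a_m)$. As $a_m/\Delta_m=O_p(1)$, the fraction of blocks whose statistic is moved by more than any fixed amount tends to zero in probability. With the true $\beta(\tau_m)$, the block statistics are i.i.d.\ copies of $J_m$, and their number tends to infinity. The law of large numbers completes the proof.
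\end{proof}

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

\begin{proof}
By Theorem \ref{thm:shape}, the limit of the minimum has no atom at $y^*$. By Lemma \ref{lem:growth}, the normalized minimum over each rectangle is then tight in $(-\infty,y^*)$. So Assumption \ref{a:reg} implies Assumption \ref{a:conv} for $Y^r$. As in the proof of Theorem \ref{thm:main}(i), the normalization is regular. After applying $h_\zeta^{-1}$, the marked limit extends to $\R_+^2$ and is invariant under $(p,q,x,X)\mapsto(\lambda p,\lambda q,x/\lambda,X)$.

Step 3 of Lemma \ref{lem:compact}, with the regressor included in the encoded mark, represents this limit by a kernel model without finite ceilings. Now $W$, $S_1$, $S_2$, and $I$ are measures in the level and the regressor jointly. Let $C_1=\mathbf X,C_2,\dots$ enumerate an algebra that generates the Borel sets of $\mathbf X$. In Lemma \ref{lem:homog}, form one function $\Phi_j$ for each $C_l$, using only the points with regressor in $C_l$, and add the resulting distances $d_r$ with weights $2^{-l}$. Include the regressor as a fourth coordinate of $\mathsf M$, which the symmetries leave fixed.

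The finiteness claim in Step 1 persists, since restricting to $C_l$ lowers $D$. The recovery in Step 2 applies to each $C_l$ separately. Steps 3 and 4 use only (S1)--(S3). We obtain homogeneous versions of $W$, $S_1$, and $S_2$, together with $I((0,x]\times C)=c(C)x^2$. Disintegrating the regressor given the level yields a marked two-way stable process.

For the second claim, $(\widehat\beta(\tau)-\beta_r-b_ne_1)/a_n$ minimizes the convex function
\[
Q_n(z)=-\tau\sum_{i,t\le n}X_{it}'z+\sum_{i,t\le n}\Big(X_{it}'z-\frac{Y^r_{it}-b_n}{a_n}\Big)_+ .
\]
The sample mean of $X_{it}$ has variance $O(1/n)$, so the first term tends to $-k\mu_X'z$ in probability. For $z\in\mathcal Z$, the summand in the second term has compact support in the state space, and the limit has no point at $-\infty$. By Skorokhod's representation, we may therefore assume that $Q_n\to Q$ pointwise on the open convex set $\mathcal Z$, almost surely. By convexity, the convergence is locally uniform.

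On any small sphere around $Z$, the minimum of $Q$ exceeds $Q(Z)$. The same is eventually true of $Q_n$, and convexity then places every minimizer of $Q_n$ inside the sphere.
\end{proof}

\end{document}
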